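# Balancing Covariates Without Reversing the Sign of Exposure Contrasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under unrestricted interference, contrasts in the number of treated neighbors preserve the sign of unit-level effects if treatments are independent. Designs that balance covariates make treatments dependent. We ask whether an experiment can have both balance and sign preservation. The answer depends on which unit-level effects are of interest. For effects that only move units into treatment, we construct a design that removes almost all imbalance and preserves signs exactly, for a broad class of count contrasts and simultaneously on all networks of moderate degree. For effects that hold other treatments fixed, any gain in balance permits a reversal, and we determine its minimax size. Reducing the imbalance of $p$ covariates to a fraction $\rho$ of its Bernoulli level costs $(2+o(1))(1-\rho)\sqrt{p/(n\rho)}$ outcome standard deviations. A biased coin attains this value, while rerandomization does not attain its order.

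**JEL Codes:** C21, C31, C90

**Keywords:** interference, experimental design, covariate balance, sign preservation

## 1 Introduction

An experimenter assigns binary treatments $\mathbf D=(D_i)_{i=1}^n$ to $n$ units, and each outcome $Y_i$ may respond to all of them. She summarizes what happened to unit $i$ by an exposure $T_i$, such as its own treatment or its number of treated neighbors, and reports the *exposure contrast*
$$\tau(t,t')=\frac1n\sum_{i=1}^n\big(\mathbf E[Y_i\mid T_i=t]-\mathbf E[Y_i\mid T_i=t']\big).$$
Leung (2026) shows that this can be negative in a randomized experiment even when no unit is ever harmed by an additional treatment. His Theorem 1 excludes such sign reversals for count exposures when treatments are conditionally independent. His §3.3 offers this as grounds for favoring independent designs over balancing designs.

Independence is costly, since it leaves chance differences in covariates between the arms. This paper asks how much covariate balance is compatible with sign preservation when nothing is assumed about interference.

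Our first result concerns the *ordered* unit-level effects in Leung's theorem, which move units into treatment and move none out. Here near-perfect balance is compatible with exact sign preservation (§3). The design treats a large first wave almost independently and uses a small second wave to correct the resulting imbalance. Each second-wave treatment probability increases with every first-wave treatment. The design does not use the network, so the guarantee covers networks that are measured or chosen afterward. It has two limitations: the number treated is random, and contrasts that hold a count at an interior value are excluded. We prove that no design can remove either one.

Our second result concerns *ceteris paribus* effects, which hold all other treatments fixed. Here every improvement in balance permits a reversal. We find the smallest worst-case reversal at each level of balance, with its exact leading constant, and a design that attains it (§4.2). The number of covariates may grow almost as fast as $n$. Our third result shows that the order of this cost is unchanged when outcomes are bounded (§4.3).

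**Related Literature.** Sobel (2006) and Sävje, Aronow and Hudgens (2021) show that dependent assignment can make the difference in means misleading under interference. The sign criteria we use are from Leung (2026, §3.1 and §A). Owusu and Avila Márquez (2026) bound the bias of a given assignment mechanism by a total variation distance, and the bounded-outcome half of our Proposition 3 is a version of their bound. We optimize over mechanisms subject to a balance constraint.

Basse and Airoldi (2018) and Thiyageswaran et al. (2026) choose network designs using outcome models. Yuan, Li and Li (2026) extend the rerandomization of Morgan and Rubin (2012) to interference and prove asymptotic unbiasedness and a no-harm guarantee for variance. Without interference, Harshaw et al. (2024) trade balance against worst-case variance. To our knowledge, earlier work contains neither a design with vanishing imbalance that preserves these signs exactly on an unknown network, nor the minimax relation between balance and reversal.

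Biased coins have long been used to trade balance against the predictability of an assignment from *earlier* assignments (Efron, 1971; Atkinson, 1982). Alweiss, Liu and Sawhney (2021) analyze a coin that, like ours, is linear in the current imbalance. Sign reversals depend instead on predictability from *all other* assignments, including later ones.

**Outline.** Section 2 defines designs and balance. Sections 3 and 4 treat ordered and ceteris paribus effects, and §5 concludes. Lemmas are in §A and proofs in §B.

## 2 Setup

Potential outcomes $Y_i(\mathbf d)$, $\mathbf d\in\{0,1\}^n$, are arbitrary and nonrandom, and $Y_i=Y_i(\mathbf D)$. The exposure is $T_i=f(i,\mathbf D)$. Write $Z_i=2D_i-1$ and $\bar Z=n^{-1}\sum_iZ_i$. A *design* is a distribution of $\mathbf D$ with $\mathbf P(D_i=1)=1/2$ for all $i$. The Bernoulli design is the one with independent components.

Unit $i$ has nonrandom covariates $x_i\in\mathbb R^p$, standardized so that
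$$\sum_i x_i=0,\qquad \frac1n\sum_i x_ix_i^\top=I.$$
Let $L=\max_i\|x_i\|^2$, so $L\ge p\geq1$, and let $u_i=x_i/\sqrt n$. The *imbalance* is
$$W=\sum_i Z_iu_i .$$
The difference in covariate means between the arms is $2W/(\sqrt n(1-\bar Z^2))$. The Bernoulli design has $\operatorname{Var}(W)=I$, and the experimenter wants a smaller matrix in the semidefinite order $\preceq$. In asymptotic statements $n\to\infty$, and all other quantities may depend on $n$.

We use Leung's count exposures, with a bound $b$ on the number of units counted.

**Assumption CT.** For each $i$ there are disjoint sets of units $B_{i1},\dots,B_{iR}$, whose union $B_i$ has at most $b$ elements, and intervals $I_{ir}^{(t)},I_{ir}^{(t')}$ with the following properties. Each element of $I_{ir}^{(t)}$ is at least as large as each element of $I_{ir}^{(t')}$. For $s\in\{t,t'\}$, we have $f(i,\mathbf d)=s$ exactly when $\sum_{j\in B_{ir}}d_j\in I_{ir}^{(s)}$ for all $r$, and this holds for some $\mathbf d$.

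The bound $b$ restricts only the reported statistic. Outcomes may still depend on all $n$ treatments.

## 3 Ordered Effects

The *ordered effects* for unit $i$ are
$$Y_i(\mathbf d)-Y_i(\mathbf d')\quad\text{with}\quad \mathbf d\ge\mathbf d',\quad f(i,\mathbf d)=t,\quad f(i,\mathbf d')=t'. \tag{1}$$
A design *preserves the sign* of a contrast if $\tau(t,t')$ is defined and is nonnegative for all potential outcomes under which every effect (1) is nonnegative.

This holds if and only if, for each $i$, the laws of $\mathbf D$ given $T_i=t$ and given $T_i=t'$ have a monotone coupling. Sufficiency is immediate. If there is no coupling for some $i$, Lemma A.1 gives an increasing event that is less likely given $T_i=t$ than given $T_i=t'$. Taking $Y_i$ to be its indicator and the other outcomes to be zero gives a reversal.

### 3.1 Sign Reversal

Suppose exactly $n/2$ units are treated, as in matched pairs or classical rerandomization. Let $T_i=D_i$ and $Y_i(\mathbf d)=\mathbf 1\{\sum_{j\ne i}d_j\ge n/2\}$. Outcomes are nondecreasing in every treatment, but $\tau(1,0)=-1$. In fact, a balanced design avoids reversals only if its number treated is *more* variable than under independence.

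**Proposition 1.** If a design preserves the sign of $\tau(1,0)$ for $T_i=D_i$ and has $\operatorname{Var}(W)\preceq\rho I$, then $n\mathbf E[\bar Z^2]\ge 1+(1-\rho)p/L$.

This still allows the treated share to converge to $1/2$. Our design uses the extra variation in the number treated to balance the covariates.

### 3.2 Representation Result

**Assumption NT** (no interior ties)**.** For all $i$ and $r$, no integer $k$ with $0<k<|B_{ir}|$ belongs to both $I_{ir}^{(t)}$ and $I_{ir}^{(t')}$.

**Example 1.** Take any network with degrees below $b$. Assumptions CT and NT hold for $T_i=D_i$ with $(t,t')=(1,0)$. They also hold when $T_i$ consists of own treatment and the number of treated neighbors, with $t=(d,k)$, $t'=(d',k')$, $d\ge d'$ and $k>k'$. The same is true of the comparison between some and no treated neighbors. Thus the spillover contrasts in Examples 1 and 2 of Leung (2026) are covered. As in that paper, units for which an exposure value is infeasible can be dropped from the average.

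Partition the units into a first wave $F$ and a second wave $H$ of size $m\le n/2$. Put $\gamma=L/m$ and $\kappa=5b\gamma^2$.

**Definition 1** (two-wave design)**.** Draw $\mathbf Z_F$ with probability proportional to $\exp\{\kappa(\sum_{l\in F}z_l)^2\}$. Given $\mathbf Z_F$, draw $Z_j$, $j\in H$, independently with means $\tanh g_j(\mathbf Z_F)$, where
$$g_j(\mathbf z_F)=\frac1m\sum_{l\in F}\big(2L-x_j^\top x_l\big)z_l. \tag{2}$$

This law is invariant under $\mathbf Z\mapsto-\mathbf Z$, so each unit is treated with probability $1/2$. It has full support.

For balance, the second wave must resemble the population. Let $\bar x_H=m^{-1}\sum_{j\in H}x_j$ and $\hat\Sigma=m^{-1}\sum_{j\in H}x_jx_j^\top$. Call $H$ *representative* if
$$\|\hat\Sigma-I\|_{\mathrm{Frob}}^2+L\|\bar x_H\|^2\le 4L^2/m. \tag{3}$$
For a simple random sample the left side has mean at most $2Lp/m\le 2L^2/m$. Hence at least half of all sets of size $m$ are representative.

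**Theorem 1.**

(a) Suppose $104\,b^3L^2n\le m^2$. Under the two-wave design, for every contrast satisfying Assumptions CT and NT and every $i$, there exist $\mathbf D^*_{i,t}\ge\mathbf D^*_{i,t'}$ a.s., with $\mathbf D^*_{i,s}$ distributed as $\mathbf D$ given $T_i=s$. Consequently, for all potential outcomes,
$$\tau(t,t')=\frac1n\sum_{i=1}^n\mathbf E\big[Y_i(\mathbf D^*_{i,t})-Y_i(\mathbf D^*_{i,t'})\big].$$

(b) Let $\rho\in(0,1]$ satisfy $bL/\rho=o(n^{1/3})$, and let $H$ be representative of size $m=\lfloor\rho n/2\rfloor$. Then for large $n$ the condition in (a) holds and $\operatorname{Var}(W)\preceq\rho I$. Moreover $\mathbf E[\bar Z^2]=O(L^2/n)\to0$.

Part (a) is the conclusion of Leung's Theorem 1, with no error term. Part (b) lets the imbalance vanish at a polynomial rate while the degrees and the number of covariates grow at polynomial rates.

**Remark 1.** Each ingredient has one role. The term $-x_j^\top x_l$ in (2) cancels the first wave's imbalance. The term $2L$ makes every coefficient positive, and it barely affects balance because the covariates are centered. Conditioning on second-wave treatments induces negative dependence within the first wave, and $\kappa$ offsets this for up to $b$ such treatments.

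**Remark 2.** Leung's proof uses the theorem of Efron (1965) on independent variables given their sum. We replace it with Lemma A.3, which shows that strict increases in counts leave enough slack to absorb a small perturbation of the Bernoulli law. We have not optimized constants, and the sufficient condition in (a) requires a very large population.

### 3.3 Assumption NT

The simplest contrast excluded by Assumption NT varies own treatment while fixing at one the number treated among two neighbors. Protecting it on an unknown network rules out any gain in balance.

**Proposition 2.** Let $n\ge3$. Suppose a design preserves the sign of $\tau((1,1),(0,1))$ for $T_i=(D_i,D_j+D_l)$, whichever two other units $j,l$ are designated as the neighbors of each $i$. Then
$$\operatorname{Var}(W)=\frac{n}{n-1}\big(1-\mathbf E[\bar Z^2]\big)I.$$

If the treated share converges to $1/2$, such a design is asymptotically no better balanced than the Bernoulli design.

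## 4 Ceteris Paribus Effects

The coupling in Theorem 1 can move units outside $B_i$ into treatment. A researcher may instead want the contrast to reflect effects that hold those units fixed. We begin with $T_i=D_i$, for which these effects are
$$\Delta_i(\mathbf d_{-i})=Y_i(1,\mathbf d_{-i})-Y_i(0,\mathbf d_{-i}).$$
Leung (2026, §A) calls the corresponding criterion treatment sign preservation. We return to count exposures in §4.3.

### 4.1 Sign Reversal

We measure the largest reversal that a design permits on two scales:
$$\mathcal R_2=\sup\Big\{-\tau(1,0):\ \Delta_i\ge0\text{ for all }i,\ \ \tfrac1n\textstyle\sum_i\operatorname{Var}(Y_i)\le1\Big\},$$
$$\mathcal R_\infty=\sup\big\{-\tau(1,0):\ \Delta_i\ge0\text{ and }0\le Y_i(\cdot)\le1\text{ for all }i\big\}.$$
Both suprema are over potential outcomes. Let $q_i=\mathbf E[Z_i\mid\mathbf Z_{-i}]$.

**Proposition 3.** For every design,
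$$\mathcal R_2=2\Big(\frac1n\sum_i\mathbf E[q_i^2]\Big)^{1/2},\qquad \mathcal R_\infty=\frac1n\sum_i\mathbf E|q_i|.$$

Hence $\mathcal R_\infty\le\mathcal R_2/2$, and both vanish only for the Bernoulli design. A design with a fixed number treated has the worst possible values, $\mathcal R_2=2$ and $\mathcal R_\infty=1$.

### 4.2 Standardized Outcomes

Let $\Gamma$ be a symmetric target for $\operatorname{Var}(W)$ with $0\prec\Gamma\prec I$. Define
$$J(\Gamma)=\operatorname{tr}\big(\Gamma+\Gamma^{-1}-2I\big),\qquad \eta=\max_i u_i^\top\Gamma^{-1}u_i,\qquad \Lambda=\Gamma^{-1}-I.$$
For $\Gamma=\rho I$ we have $J=p(1-\rho)^2/\rho$ and $\eta=L/(n\rho)$.

**Definition 2** (bridge design with parameter $\Gamma$)**.** Suppose $\delta=4\sqrt{\eta\log n}<1$. Let
$$A_j=\Big(\Lambda^{-1}+\sum_{l\ge j}u_lu_l^\top\Big)^{-1},\qquad W_j=\sum_{l\le j}Z_lu_l .$$
For $j=1,\dots,n$, draw $Z_j$ with conditional mean $c_j$ equal to $-u_j^\top A_jW_{j-1}$ truncated to $[-\delta,\delta]$.

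This is a design by sign symmetry. Its untruncated drift is that of the Gaussian vector with precision matrix $(\mathbf 1\{i=j\}+u_i^\top\Lambda u_j)_{ij}$, revealed one coordinate at a time. As with a Brownian bridge, the correction strengthens toward the end.

**Theorem 2.**

(a) Every design with $\operatorname{Var}(W)\preceq\Gamma$ satisfies
$$\mathcal R_2\ge\frac{2}{1+\sqrt\eta}\sqrt{\frac{J(\Gamma)}{n}}.$$

(b) Suppose $\eta\log n\to0$ and $\Gamma\preceq\bar\rho I$ for a constant $\bar\rho<1$. For large $n$, the bridge design with parameter $\Gamma/(1+2\eta)$ has $\operatorname{Var}(W)\preceq\Gamma$, and it satisfies
$$\mathcal R_2=(2+o(1))\sqrt{J(\Gamma)/n}.$$

The usual standard error of a difference in means with unit-variance outcomes is $2/\sqrt n$. The minimax reversal is therefore $\sqrt{J(\Gamma)}$ such standard errors. For instance, halving the imbalance of eight covariates permits a reversal of two standard errors under the best possible design. Imbalance and reversal can vanish together, but the reversal then cannot be $O(n^{-1/2})$.

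The lower bound does not rely on irregular outcomes. Its proof uses linear spillovers, with the effect of $j$ on $i$ proportional to $x_i^\top\Lambda x_j$.

The design of §3 also performs well by this criterion.

**Proposition 4.** Under the conditions of Theorem 1(b), the two-wave design has $\mathcal R_2=O(L/\sqrt{n\rho})$.

When $L$ is bounded and $\rho\le\bar\rho$, a single design thus preserves the signs of ordered effects exactly and has the minimax order for ceteris paribus effects.

### 4.3 Bounded Outcomes

Bounding outcomes could conceivably lower the cost of balance, since a design might confine its predictability to rare events. The next result shows that this does not change the order of the cost.

**Theorem 3.** Let $\rho\in(0,1)$ and $\epsilon=1-\sqrt\rho$. Every design with $\operatorname{Var}(W)\preceq\rho I$ satisfies
$$\mathcal R_\infty\ge\frac{\epsilon p}{3\big(L+\sqrt{3Ln\rho/\epsilon}\big)}.$$
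If $L=O(p)$, $\rho\le\bar\rho<1$ and $p\log n/(n\rho)\to0$, the minimum of $\mathcal R_\infty$ over these designs has exact order $\sqrt{p/(n\rho)}$.

**Remark 3.** Rerandomizing Bernoulli draws until they pass a deterministic balance check gives the uniform law on a set of assignments. Then $q_i\in\{-1,0,1\}$, so $\mathcal R_2=2\sqrt{\mathcal R_\infty}$. In the regime of Theorem 3, every such design has $\mathcal R_2$ of order at least $(p/(n\rho))^{1/4}$, whatever the check. This is the square root of the optimal order.

Finally, $\mathcal R_\infty$ controls reversals for all count contrasts, including those with interior ties.

**Proposition 5.** Suppose Assumption CT holds, the contrast is defined, and each unit belongs to at most $b$ of the sets $B_i$. If outcomes lie in $[0,1]$ and all effects (1) with $\mathbf d_{-B_i}=\mathbf d'_{-B_i}$ are nonnegative, then $\tau(t,t')\ge-b\,2^b\,\mathcal R_\infty$.

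If units form pairs and $T_i$ is the partner's treatment, relabeling outcomes shows that the worst reversal equals $\mathcal R_\infty$. So for fixed $b$, the order in Theorem 3 is also minimax over count contrasts.

## 5 Conclusion

Concern about sign reversals does not require independent assignment. For ordered effects, an experimenter who lets the number treated vary can remove almost all imbalance and keep an exact causal representation, without knowing the network. For ceteris paribus effects, reaching the imbalance $\Gamma$ permits a reversal of $\sqrt{\operatorname{tr}(\Gamma+\Gamma^{-1}-2I)}$ standard errors. We have not determined the largest neighborhoods for which Theorem 1 can hold, or the exact constant for bounded outcomes.

## A Supporting Lemmas

"Increasing" means coordinatewise nondecreasing. For a function $\ell$ on $\{-1,1\}^k$, let $\nabla_j\ell$ be its value at $z_j=1$ minus its value at $z_j=-1$.

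**Lemma A.1** (Strassen, 1965)**.** Two laws on $\{-1,1\}^k$ have a coupling $\mathbf X\ge\mathbf X'$ a.s. if and only if $\mathbf P(\mathbf X\in E)\ge\mathbf P(\mathbf X'\in E)$ for all increasing sets $E$. Equivalently, $\mathbf E\phi(\mathbf X)\ge\mathbf E\phi(\mathbf X')$ for all increasing $\phi$. We then say that the first law *dominates* the second.

**Lemma A.2** (Holley, 1974; Karlin and Rinott, 1980)**.** Suppose $\mathbf X\in\{-1,1\}^k$ has a strictly positive mass function proportional to $e^\ell$, with $\nabla_j\nabla_l\ell\ge0$ for all $j\ne l$. Then for any set $B$ and increasing $\phi$, $\mathbf E[\phi(\mathbf X)\mid\mathbf X_B=\mathbf y]$ is increasing in $\mathbf y$.

**Lemma A.3.** Let $B$ be a disjoint union of $B_1,\dots,B_R$ with $|B|\le b$. Let $\nu$ be a positive mass function on $\{-1,1\}^B$ with $\max\nu/\min\nu\le e^{1/(2b)}$. Let $\mathcal X_{\mathbf k}$ be the set of vectors with exactly $k_r$ positive entries in each $B_r$. Suppose $\mathcal X_{\mathbf k}$ and $\mathcal X_{\mathbf k'}$ are nonempty and, for each $r$, either $k_r>k_r'$ or $k_r=k'_r\in\{0,|B_r|\}$. Then $\nu(\cdot\mid\mathcal X_{\mathbf k})$ dominates $\nu(\cdot\mid\mathcal X_{\mathbf k'})$.

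*Proof.* We use the expansion argument of Tanner (1984). Draw $U'$ uniformly from $\mathcal X_{\mathbf k'}$, and then draw $U$ uniformly from the elements of $\mathcal X_{\mathbf k}$ above $U'$. By symmetry $U$ is uniform. With $\lambda=1-1/b$, we claim that every function $h$ satisfies
$$\operatorname{Var}\big(\mathbf E[h(U')\mid U]\big)\le\lambda\operatorname{Var}(h(U')). \tag{A.1}$$

First take one block of size $c$, with $k=k'+1$. The conditional expectation operator composed with its adjoint is
$$\frac{\mathsf A+(c-k')I}{(c-k')(k'+1)},$$
where $\mathsf A$ is the adjacency matrix of the Johnson graph on $k'$-subsets. The eigenvalues of $\mathsf A$ are $(k'-j)(c-k'-j)-j$ for $0\le j\le\min(k',c-k')$, with $j=0$ corresponding to the constants (Brouwer, Cohen and Neumaier, 1989, Theorem 9.1.2). On mean-zero functions the squared singular values are therefore
$$\frac{(k'+1-j)(c-k'-j)}{(k'+1)(c-k')}\le\frac{k'}{k'+1}\le\lambda,\qquad j\ge1.$$
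A larger gap $k-k'$ composes several such operators, so the bound persists. A block with $k_r=k_r'$ has only one configuration. With several blocks the operator is a tensor product, whose singular values are products of those of its factors. This proves (A.1).

Now let $E$ be increasing, $a=\mathbf P(U\in E)$ and $a'=\mathbf P(U'\in E)$. The variable $\mathbf P(U'\in E\mid U)$ has mean $a'$ and vanishes unless $U\in E$. Cauchy–Schwarz and (A.1) give $a'^2\le a(a'^2+\lambda a'(1-a'))$. Hence $a'(1-a)\le\lambda a(1-a')$. Passing from counting measure to $\nu$,
$$\nu(\mathcal X_{\mathbf k'}\cap E)\,\nu(\mathcal X_{\mathbf k}\setminus E)\le e^{1/b}\lambda\;\nu(\mathcal X_{\mathbf k}\cap E)\,\nu(\mathcal X_{\mathbf k'}\setminus E).$$
Since $e^{1/b}\lambda\le1$, this gives $\nu(E\mid\mathcal X_{\mathbf k'})\le\nu(E\mid\mathcal X_{\mathbf k})$. ∎

**Lemma A.4.** For any design and set $B$, $\mathbf Z$ can be coupled with independent uniform signs $(\xi_j)_{j\in B}$, independent of $\mathbf Z_{-B}$, so that $\mathbf P(Z_j\ne\xi_j)\le\mathbf E|q_j|/2$ for all $j\in B$.

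*Proof.* This is the sequential coupling of Marton (1986). Draw $\mathbf Z_{-B}$ and then visit $B$ in order. Let $\bar q_j$ be the mean of $Z_j$ given the coordinates already drawn. With a fresh uniform variable $V_j$ on $[0,1]$, set $Z_j=1$ if and only if $V_j\le(1+\bar q_j)/2$, and $\xi_j=1$ if and only if $V_j\le1/2$. They differ with probability $\mathbf E|\bar q_j|/2$, which is at most $\mathbf E|q_j|/2$ by Jensen's inequality. ∎

**Lemma A.5.** Let a design have a positive mass function $\mu$. Let $Q_i=\mu(\mathbf Z^{(i)})/\mu(\mathbf Z)$, where $\mathbf Z^{(i)}$ is $\mathbf Z$ with coordinate $i$ reversed. Then $4\mathbf E[q_i^2]\le\mathbf E[Q_i^2]-1$. Also, a sign $Z$ with mean $c\in(-1,1)$ satisfies
$$\mathbf E\Big[\Big(\frac{1+c'Z}{1+cZ}\Big)^2\Big]=1+\frac{(c'-c)^2}{1-c^2}. \tag{A.2}$$

*Proof.* Let $\mu_\pm=\mu(\pm1,\mathbf z_{-i})$. Summing over $\mathbf z_{-i}$,
$$4\mathbf E[q_i^2]=\sum\frac{4(\mu_+-\mu_-)^2}{\mu_++\mu_-}\le\sum(\mu_+-\mu_-)^2\Big(\frac1{\mu_+}+\frac1{\mu_-}\Big)=\mathbf E[(Q_i-1)^2],$$
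and $\mathbf EQ_i=1$. Equation (A.2) follows by summing over the two values of $Z$. ∎

**Lemma A.6** (contraction with an offset; Meir and Zhang, 2003)**.** Let $\xi_i$ be independent uniform signs and let $\psi$ be 1-Lipschitz. For real functions $h_0,\dots,h_n$,
$$\mathbf E\sup_w\Big\{h_0(w)+\sum_i\xi_i\psi(h_i(w))\Big\}\le\mathbf E\sup_w\Big\{h_0(w)+\sum_i\xi_ih_i(w)\Big\}.$$

We also use the standard bounds for $N=\sum_la_l\xi_l$:
$$\mathbf Ee^{N}\le e^{\|a\|^2/2},\qquad \mathbf Ee^{sN^2}\le(1-2s\|a\|^2)^{-1/2}\quad\text{for }0\le 2s\|a\|^2<1. \tag{A.3}$$

## B Proofs

**Proof of Proposition 1.** The monotone coupling gives $\mathbf E[Z_iZ_j]\ge0$ for $i\ne j$. Since $L+x_i^\top x_j\ge0$,
$$0\le\frac1n\sum_{i\ne j}(L+x_i^\top x_j)\mathbf E[Z_iZ_j]=L\big(n\mathbf E[\bar Z^2]-1\big)+\mathbf E\|W\|^2-p.$$
Now use $\mathbf E\|W\|^2\le\rho p$. ∎

**Proof of Theorem 1(a).** Fix $i$, and write $B=B_i$ and $\theta=b^2\gamma^2n$. The hypothesis says $b\theta\le1/104$. Since $\gamma n\ge2$,
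$$b^2\le n,\qquad b^2\gamma\le\theta/2,\qquad \kappa n\le5\theta,\qquad 8\kappa n\le1/2. \tag{B.1}$$
Every coefficient in (2) lies in $[\gamma,3\gamma]$.

*Step 1: $\mathbf Z$ is stochastically increasing in $\mathbf Z_B$.* Summing out $H\setminus B$, the mass function of $\mathbf Z_{F\cup B}$ is proportional to $e^\ell$, where
$$\ell(\mathbf z)=\kappa\Big(\sum_{l\in F}z_l\Big)^2+\sum_{j\in B\cap H}\big(z_jg_j(\mathbf z_F)-\log\cosh g_j(\mathbf z_F)\big).$$
A mixed difference in two second-wave coordinates is zero. A mixed difference with one coordinate from each wave is at least $4\gamma$. For distinct $l,l'\in F$, the bound $0\le(\log\cosh)''\le1$ gives
$$\nabla_l\nabla_{l'}\ell\ge8\kappa-b(6\gamma)^2=4b\gamma^2>0.$$
So Lemma A.2 applies to $\mathbf Z_{F\cup B}$.

Let $\phi$ be increasing on $\{-1,1\}^n$. Given $\mathbf Z_{F\cup B}$, the remaining coordinates are independent, with means that increase in $\mathbf Z_F$. Hence $\mathbf E[\phi(\mathbf Z)\mid\mathbf Z_{F\cup B}]$ is increasing. By Lemma A.2, so is
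$$\Phi(\mathbf y)=\mathbf E[\phi(\mathbf Z)\mid\mathbf Z_B=\mathbf y].$$

*Step 2: $\mathbf Z_B$ is nearly uniform.* Let $\nu$ be its mass function. Up to a factor that does not depend on $\mathbf y$, $\nu(\mathbf y)$ equals $\mathbf E_0e^\ell$, where $\mathbf E_0$ fixes $\mathbf z_B=\mathbf y$ and averages over independent uniform signs on $F\setminus B$. Write
$$\sum_{j\in B\cap H}y_jg_j=C+N,\qquad \sum_{l\in F}z_l=s+S',$$
where $C,s$ are constants and $N,S'$ are linear in those signs. Then $|C|\le3b^2\gamma\le2\theta$ and $|s|\le b$. The coefficients of $N$ are at most $3b\gamma$ in absolute value.

We have $\mathbf E_0g_j^2\le9\gamma^2(b^2+n)\le18\gamma^2n$ and $\log\cosh g\le g^2/2$. By Jensen's inequality,
$$\log\mathbf E_0e^\ell\ge\mathbf E_0\ell\ge-2\theta-9b\gamma^2n\ge-11\theta.$$
In the other direction, $\ell\le2\kappa b^2+2\theta+2\kappa S'^2+N$, and $2\kappa b^2\le10\theta$. By Cauchy–Schwarz, (A.3) and (B.1),
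$$\mathbf E_0e^\ell\le e^{12\theta}\big(\mathbf E_0e^{4\kappa S'^2}\big)^{1/2}\big(\mathbf E_0e^{2N}\big)^{1/2}\le e^{12\theta}(1-8\kappa n)^{-1/4}e^{9\theta}\le e^{41\theta}.$$
The last step uses $(1-v)^{-1}\le e^{2v}$ on $[0,1/2]$. Therefore $\max\nu/\min\nu\le e^{52\theta}\le e^{1/(2b)}$.

*Step 3: the coupling.* Let $\mathbf k$ and $\mathbf k'$ be any count vectors compatible with $T_i=t$ and $T_i=t'$, respectively. By Assumptions CT and NT they satisfy the hypothesis of Lemma A.3. With Steps 1 and 2, this gives
$$\mathbf E[\Phi(\mathbf Z_B)\mid\mathbf Z_B\in\mathcal X_{\mathbf k}]\ge\mathbf E[\Phi(\mathbf Z_B)\mid\mathbf Z_B\in\mathcal X_{\mathbf k'}].$$
Averaging over $\mathbf k$ and $\mathbf k'$ yields $\mathbf E[\phi(\mathbf Z)\mid T_i=t]\ge\mathbf E[\phi(\mathbf Z)\mid T_i=t']$. Lemma A.1 supplies the coupling, and the representation follows from its marginals. ∎

**Proof of Theorem 1(b).** Since $m\asymp\rho n$, we have $b^3L^2n/m^2=O((bL/\rho)^3/n)\to0$. So (a) and (B.1) apply for large $n$.

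Let $S=\sum_{l\in F}Z_l$. The density of $\mathbf Z_F$ relative to uniform signs is at most $e^{\kappa S^2}$. By (A.3), its second moment under uniform signs is at most $2$. Cauchy–Schwarz and Khinchin's inequality then give, uniformly in $a$,
$$\mathbf E\Big|\sum_{l\in F}a_lZ_l\Big|^k=O(\|a\|^k),\qquad k\in\{2,6\}. \tag{B.2}$$
In particular $\mathbf E|g_j|^k=O((\gamma^2n)^{k/2})$.

Let $V=\sum_{l\in F}Z_lx_l$. By (2), $\sum_{j\in H}x_jg_j=2LS\bar x_H-\hat\Sigma V$. So for a unit vector $e$,
$$\sqrt n\,e^\top W=e^\top(I-\hat\Sigma)V+2LS\,e^\top\bar x_H+\sum_{j\in H}e^\top x_j(\tanh g_j-g_j)+\sum_{j\in H}e^\top x_j(Z_j-\tanh g_j).$$
By (3), $\|\hat\Sigma\|=1+o(1)$. The second moments of these terms are bounded as follows, uniformly in $e$.

- By (3) and (B.2), the first two are $O(L^3n/m)$.
- By Cauchy–Schwarz and $|\tanh g-g|\le|g|^3$, the third is at most $m\|\hat\Sigma\|\sum_{j\in H}\mathbf Eg_j^6=O(L^6n^3/m^4)$.
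- By conditional independence, the fourth is at most $m\|\hat\Sigma\|$.

The first three are $o(m)$, because $L^3/(\rho^2n)\to0$ and $L^6/(\rho^5n^2)\to0$. Hence $\operatorname{Var}(W)\preceq(1+o(1))(m/n)I\preceq\rho I$ for large $n$.

Finally, $n\bar Z=S+\sum_{j\in H}\tanh g_j+\sum_{j\in H}(Z_j-\tanh g_j)$. Its second moment is $O(n+m^2\gamma^2n+m)=O(L^2n)$. ∎

**Proof of Proposition 2.** Fix distinct $i,j,l$. Two ordered vectors that both have $d_j+d_l=1$ agree at $j$ and $l$. The monotone coupling therefore implies that $\mathbf E[Z_j-Z_l\mid Z_i=z,\,Z_j\ne Z_l]$ is the same for $z=\pm1$. The common value is zero, because $\mathbf E[Z_j-Z_l]=0$. Thus $\mathbf E[Z_iZ_j]=\mathbf E[Z_iZ_l]$.

It follows that all pairs have the same covariance $c$, and $n\mathbf E[\bar Z^2]=1+(n-1)c$. Since $\sum_iu_i=0$, we get $\operatorname{Var}(W)=(1-c)I$. ∎

**Proof of Proposition 3.** Let $a_i=\mathbf E[Y_i\mid\mathbf Z_{-i}]$, so that $Y_i=a_i+(Z_i-q_i)\Delta_i/2$. Then
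$$\tau(1,0)=\frac2n\sum_i\mathbf E[Z_iY_i]=\frac2n\sum_i\mathbf E[q_ia_i]+\frac1n\sum_i\mathbf E[(1-q_i^2)\Delta_i].$$
The last sum is nonnegative, and $\mathbf Eq_i=0$.

Since $\operatorname{Var}(a_i)\le\operatorname{Var}(Y_i)$, Cauchy–Schwarz bounds $\mathcal R_2$ by the stated value. Equality holds when each $Y_i$ is the same positive multiple of $-q_i$. If $0\le a_i\le1$, then $-2\mathbf E[q_ia_i]\le2\mathbf E\max(-q_i,0)=\mathbf E|q_i|$, with equality for $Y_i=\mathbf 1\{q_i<0\}$. Both choices have $\Delta_i=0$, once we set $q_i=0$ off the support of $\mathbf Z_{-i}$. ∎

**Proof of Theorem 2(a).** Write $J=J(\Gamma)$, and note that $J=\operatorname{tr}\Lambda(I-\Gamma)=\operatorname{tr}\Lambda\Gamma\Lambda$. Let $y_i=u_i^\top\Lambda(W-Z_iu_i)$, a function of $\mathbf Z_{-i}$. Then
$$-\sum_i\mathbf E[q_iy_i]=-\sum_i\mathbf E[Z_iy_i]=\operatorname{tr}\Lambda-\mathbf E[W^\top\Lambda W]\ge J.$$
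Moreover $\sum_i\mathbf E(u_i^\top\Lambda W)^2=\mathbf E\|\Lambda W\|^2\le J$, and
$$\sum_i(u_i^\top\Lambda u_i)^2\le\sum_i(u_i^\top\Gamma^{-1}u_i)(u_i^\top\Lambda\Gamma\Lambda u_i)\le\eta J.$$
So $(\sum_i\mathbf Ey_i^2)^{1/2}\le(1+\sqrt\eta)\sqrt J$. Cauchy–Schwarz gives $(\sum_i\mathbf Eq_i^2)^{1/2}\ge\sqrt J/(1+\sqrt\eta)$, and Proposition 3 applies. ∎

**Proof of Theorem 2(b).** We first analyze the bridge design with parameter $\Gamma$. Take $n$ large enough that $\eta\le1$ and $\delta<1$. The matrices $A_j$ increase from $A_1=I-\Gamma$ to $A_{n+1}=\Lambda\preceq\Gamma^{-1}$. Put $G=A_{n+1}-A_1=\Lambda\Gamma\Lambda$, whose trace is $J$.

Let $v_j=A_{j+1}u_j$, so $0\le u_j^\top v_j\le\eta$. The Sherman–Morrison formula gives $A_{j+1}-A_j=v_jv_j^\top/(1+u_j^\top v_j)$ and $A_ju_j=v_j/(1+u_j^\top v_j)$. Therefore
$$v_jv_j^\top\preceq(1+\eta)(A_{j+1}-A_j),\qquad A_ju_ju_j^\top A_j\preceq A_{j+1}-A_j. \tag{B.3}$$

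*Step 1: balance.* Define the martingale $M_j=\sum_{l\le j}v_l(Z_l-c_l)$. By (B.3),
$$\mathbf E[M_jM_j^\top]\preceq\sum_{l\le j}v_lv_l^\top\preceq(1+\eta)(A_{j+1}-A_1). \tag{B.4}$$
Given the past, $Z_l-c_l$ lies in an interval of length two. Also $\sum_{l<j}(u_j^\top v_l)^2\le2\eta$. The Azuma–Hoeffding inequality gives
$$\mathbf P(|u_j^\top M_{j-1}|>\delta)\le2e^{-\delta^2/(4\eta)}=2n^{-4}.$$
Let $\mathcal E$ be the event that $|u_j^\top M_{j-1}|\le\delta$ for all $j$, so $\mathbf P(\mathcal E^c)\le2n^{-3}$.

On $\mathcal E$ we have $W_j=A_{j+1}^{-1}M_j$ for all $j$. This is trivial at $j=0$. If it holds at $j-1$, then $c_j=-u_j^\top M_{j-1}$ and
$$W_j=(A_j^{-1}-u_ju_j^\top)M_{j-1}+u_j(Z_j-c_j)=A_{j+1}^{-1}M_j.$$
We always have $\|W\|^2\le n$. Also $\operatorname{tr}\Gamma^{-1}=\sum_iu_i^\top\Gamma^{-1}u_i\le n\eta$, so $I\preceq n\eta\Gamma$. Thus
$$\operatorname{Var}(W)\preceq(1+\eta)\Lambda^{-1}G\Lambda^{-1}+2n^{-2}I\preceq(1+\eta+2\eta/n)\Gamma. \tag{B.5}$$

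*Step 2: predictability.* Fix $i$. For $j>i$, let $c_j'$ be the value of $c_j$ after reversing $Z_i$ and keeping all other coordinates. Truncation is 1-Lipschitz, so $|c_j'-c_j|\le2|u_j^\top A_ju_i|$ on every path. The ratio in Lemma A.5 is
$$Q_i=\frac{1-c_iZ_i}{1+c_iZ_i}\prod_{j>i}\frac{1+c_j'Z_j}{1+c_jZ_j}.$$
Apply (A.2) conditionally on the past, for $j=n,n-1,\dots,i$ in turn. This gives
$$\mathbf E[Q_i^2]\le\exp\Big\{\frac{4s_i}{1-\delta^2}\Big\},\qquad s_i=\mathbf E[c_i^2]+\sum_{j>i}(u_j^\top A_ju_i)^2 .$$
On $\mathcal E$ we have $c_i=-u_i^\top M_{i-1}$. By (B.3) and (B.4),
$$s_i\le(1+\eta)u_i^\top(A_i-A_1)u_i+2n^{-3}+u_i^\top(A_{n+1}-A_{i+1})u_i\le(1+\eta)u_i^\top Gu_i+2n^{-3}.$$
In particular $\max_is_i\to0$. Also $\delta\to0$ and $J\ge(1-\bar\rho)^2$. Lemma A.5 now yields $\sum_i\mathbf E[q_i^2]\le(1+o(1))J$.

*Step 3: rescaling.* Apply Steps 1 and 2 to $\Gamma'=\Gamma/(1+2\eta)$, for which $\eta'=(1+2\eta)\eta$. For large $n$, (B.5) gives $\operatorname{Var}(W)\preceq(1+2\eta)\Gamma'=\Gamma$. Furthermore
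$$J(\Gamma')-J(\Gamma)\le2\eta\operatorname{tr}\Gamma^{-1}\le2\eta J(\Gamma)/(1-\bar\rho)^2=o(J(\Gamma)).$$
Proposition 3 gives the upper bound on $\mathcal R_2$, and part (a) gives the matching lower bound. ∎

**Proof of Proposition 4.** For $j\in H$ we have $q_j=\tanh g_j$, so $\mathbf Eq_j^2=O(\gamma^2n)$ by (B.2).

For $l\in F$, the mean of $Z_l$ given the rest of the first wave is $\tanh(2\kappa S_{-l})$, where $S_{-l}=S-Z_l$. Reversing $Z_l$ changes each $g_j$ to a value $g_j'$ with $|g_j'-g_j|\le6\gamma$, and
$$\frac{(\tanh g_j'-\tanh g_j)^2}{1-\tanh^2g_j}=\frac{\sinh^2(g_j'-g_j)}{\cosh^2g_j'}\le\sinh^2(6\gamma).$$
Applying (A.2) to the second wave and then to $Z_l$,
$$\mathbf E[Q_l^2]\le\cosh^{2m}(6\gamma)\,\big(1+4\mathbf E\sinh^2(2\kappa S_{-l})\big).$$
By the change of measure used for (B.2), together with (A.3) and $|\sinh v|\le|v|e^{|v|}$, the last expectation is $O(\kappa^2n)=O(\gamma^2)$. Since $m\gamma^2\to0$, Lemma A.5 gives $\mathbf Eq_l^2=O(m\gamma^2)$. Summing over both waves, $\mathcal R_2^2=O(m\gamma^2)=O(L^2/(n\rho))$. ∎

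**Proof of Theorem 3.** Let $h=L/n$ and $a=h+\sqrt{3h\rho/\epsilon}$. Let $\psi$ truncate its argument to $[-1,1]$, and set
$$K=\sum_i\mathbf E\big[Z_i\psi(u_i^\top W/a)\big].$$
We bound $K$ on both sides.

*Lower bound.* Let $W_{-i}=W-Z_iu_i$. Since $\psi$ is increasing and is the identity on $[-1,1]$,
$$Z_i\big[\psi(u_i^\top W/a)-\psi(u_i^\top W_{-i}/a)\big]\ge\frac{\|u_i\|^2}{a}\,\mathbf 1\{|u_i^\top W|\le a-h\}.$$
By Chebyshev's inequality,
$$\sum_i\|u_i\|^2\,\mathbf P(|u_i^\top W|>a-h)\le\frac{h\,\mathbf E\|W\|^2}{(a-h)^2}\le\frac{\epsilon p}3.$$
Also $\mathbf E[Z_i\psi(u_i^\top W_{-i}/a)]\ge-\mathbf E|q_i|$. Summing over $i$,
$$K\ge(1-\epsilon/3)\,p/a-n\mathcal R_\infty. \tag{B.6}$$

*Upper bound.* Let $\zeta=1/(2a\sqrt\rho)$ and
$$\Psi(\mathbf z)=\sup_{w\in\mathbb R^p}\Big\{\sum_iz_i\psi(u_i^\top w/a)-\zeta\|w\|^2\Big\}.$$
Taking $w=W$ shows that $K\le\mathbf E\Psi(\mathbf Z)+\zeta\rho p$. Reversing one coordinate changes $\Psi$ by at most two. So Lemma A.4, applied to all units, gives $\mathbf E\Psi(\mathbf Z)\le\mathbf E\Psi(\boldsymbol\xi)+n\mathcal R_\infty$. By Lemma A.6,
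$$\mathbf E\Psi(\boldsymbol\xi)\le\mathbf E\sup_w\Big\{\frac1a\sum_i\xi_iu_i^\top w-\zeta\|w\|^2\Big\}=\frac{p}{4\zeta a^2}.$$
Therefore
$$K\le\sqrt\rho\,p/a+n\mathcal R_\infty. \tag{B.7}$$

Together, (B.6) and (B.7) give $\mathcal R_\infty\ge\epsilon p/(3na)$, which is the stated inequality. Under the additional conditions its right side has order $\sqrt{p/(n\rho)}$. The matching upper bound follows from Theorem 2(b) and $\mathcal R_\infty\le\mathcal R_2/2$. ∎

**Proof of Proposition 5.** Fix $i$. Let $\mathbf P'$ be the law obtained by replacing $\mathbf Z_{B_i}$ with independent uniform signs. Under $\mathbf P'$, unit $i$'s contrast is nonnegative. Indeed, given the counts, the treated subsets of the blocks are uniform and independent of $\mathbf Z_{-B_i}$, so they can be nested while $\mathbf Z_{-B_i}$ is held fixed.

By Lemma A.4, the total variation distance between $\mathbf P$ and $\mathbf P'$ is at most $\alpha_i=\frac12\sum_{j\in B_i}\mathbf E|q_j|$. For $s\in\{t,t'\}$, put $c=\mathbf E[Y_i\mid T_i=s]$. The variable $(Y_i-c)\mathbf 1\{T_i=s\}$ has mean zero under $\mathbf P$ and takes values in an interval of length one. Since $\mathbf P'(T_i=s)\ge2^{-b}$, we get $|\mathbf E'[Y_i\mid T_i=s]-c|\le2^b\alpha_i$. Hence
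$$\tau(t,t')\ge-\frac{2^{b+1}}n\sum_i\alpha_i\ge-b\,2^b\,\mathcal R_\infty. \qquad ∎$$

## References

Alweiss, R., Y. P. Liu and M. Sawhney (2021). Discrepancy minimization via a self-balancing walk. *Proceedings of STOC*.

Atkinson, A. C. (1982). Optimum biased coin designs for sequential clinical trials with prognostic factors. *Biometrika* 69.

Basse, G. W. and E. M. Airoldi (2018). Model-assisted design of experiments in the presence of network-correlated outcomes. *Biometrika* 105.

Brouwer, A. E., A. M. Cohen and A. Neumaier (1989). *Distance-Regular Graphs*. Springer.

Efron, B. (1965). Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics* 36.

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58.

Harshaw, C., F. Sävje, D. A. Spielman and P. Zhang (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association* 119.

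Holley, R. (1974). Remarks on the FKG inequalities. *Communications in Mathematical Physics* 36.

Karlin, S. and Y. Rinott (1980). Classes of orderings of measures and related correlation inequalities, I. *Journal of Multivariate Analysis* 10.

Leung, M. P. (2026). Identifying treatment and spillover effects using exposure contrasts. arXiv:2403.08183, first posted March 2024.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32.

Meir, R. and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* 4.

Morgan, K. L. and D. B. Rubin (2012). Rerandomization to improve covariate balance in experiments. *Annals of Statistics* 40.

Owusu, J. and M. Avila Márquez (2026). Causal identification under interference: The role of treatment assignment independence. arXiv:2604.22532.

Sävje, F., P. M. Aronow and M. G. Hudgens (2021). Average treatment effects in the presence of unknown interference. *Annals of Statistics* 49.

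Sobel, M. E. (2006). What do randomized studies of housing mobility demonstrate? *Journal of the American Statistical Association* 101.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

Tanner, R. M. (1984). Explicit concentrators from generalized $N$-gons. *SIAM Journal on Algebraic and Discrete Methods* 5.

Thiyageswaran, V., A. Kokot, J. Brennan, M. Meila, C. L. Yu and M. Fazel (2026). Optimal design under interference, homophily, and robustness trade-offs. arXiv:2601.17145.

Yuan, Z., X. Li and S. Li (2026). Rerandomization under interference. arXiv:2609.33730.
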